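\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\act}{\mathrm{act}}
\newcommand{\pas}{\mathrm{pas}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

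\title{Non-stationary Online Regression with Few Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Raj, Gaillard and Saad bounded the cumulative error of online linear and kernel regression over $n$ rounds when the parameter has total variation at most $C$ and every label is revealed. We determine how far the error and the number of labels can be reduced together when the inputs are i.i.d.\ with a known law. For every bounded kernel, every input law and every budget of $N$ adaptively chosen labels, we prove a lower bound and match it up to a universal constant. When the effective dimension has exponent $\beta$, passive labeling gives a per-round error of order $(C/N)^{\min\{2/3,\,1/(1+\beta)\}}$. Choosing which inputs to label can raise the exponent to $\min\{2/3,\,1/(2\beta)\}$ and no further. Logarithmic factors appear only at the thresholds $\beta=1/2$ and $\beta=3/4$, and we determine them. For any input law in dimension $d\le\infty$ whose top eigenvalue is of order one, a chosen label is worth at most about $\min\{(N/C)^{1/6},d^{1/3}\}$ passive labels. An explicit example shows that both exponents are sharp.
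\end{abstract}

\section{Introduction}

We study online regression with a drifting parameter when only some of the labels can be obtained. Let $\cH$ be $\R^d$ or a separable reproducing kernel Hilbert space (RKHS), and identify each input with its feature vector in $\cH$. The inputs $x_1,\dots,x_n$ are drawn independently from a law $P$ on the unit ball of $\cH$. The labels are $y_t=\ip{\theta_t}{x_t}+Z_t$, where the $Z_t$ are independent standard Gaussians. In round $t$ the forecaster sees $x_t$, predicts $\hat y_t$ and chooses $b_t\in\{0,1\}$. It is shown $y_t$ only if $b_t=1$, and it must keep $\sum_t b_t\le N$. Every round, labeled or not, counts in the cumulative error
\begin{equation}\label{eq:error}
R_n(\hat y_{1:n},\theta_{1:n})=\sum_{t=1}^n\E\big[(\hat y_t-\ip{\theta_t}{x_t})^2\big].
\end{equation}
The path $\theta_{1:n}$ is fixed before the first round, and is arbitrary subject to
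\begin{equation}\label{eq:class}
\max_t\|\theta_t\|\le1,\qquad TV(\theta_{1:n})=\sum_{t=2}^n\|\theta_t-\theta_{t-1}\|\le C .
\end{equation}
Throughout, $C,N\in[1,n]$. The forecaster may randomize, and it knows $n$, $N$, $C$ and $P$. We write $R^{\act}(N)$ for the minimax value of \eqref{eq:error}. A forecaster is \emph{passive} if it chooses $b_t$ before seeing $x_t$, and $R^{\pas}(N)$ is the minimax value over passive forecasters.

Let $\Sigma=\E[x\otimes x]$, assumed nonzero, have eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and orthonormal eigenvectors $e_1,e_2,\dots$, and put $\|v\|_\Sigma=\|\Sigma^{1/2}v\|$. The symbols $\lesssim$ and $\asymp$ hide only universal constants, unless we say otherwise.

\paragraph{Related Works}
With all labels revealed, Baby and Wang \cite{bw19} obtained the rate $n^{1/3}C^{2/3}$ for a scalar time series. Raj, Gaillard and Saad \cite{rgs} extended it to linear regression by aggregating restarted learners. For kernels whose effective dimension is at most $(n/\lambda)^\beta$, they proved the bound
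\begin{equation}\label{eq:rgs}
\tilde O\big(n\,(C/n)^{2/(2\beta+3)}\big),
\end{equation}
without a lower bound. The finite-dimensional rate was later proved for adversarial labels \cite{bw21}, and its dependence on $d$ was reduced in \cite{zzs,wang26}. Li et al.\ \cite{li26} identify the worst-case dynamic regret for exp-concave losses as $d+\min\{d^{1/3}n^{1/3}C^{2/3},\sqrt{nC},n\}$, up to logarithms. Further upper bounds for kernels are given in \cite{bhw,rk26}. All these works use the feedback of every round.

Label budgets have been studied for prediction with experts \cite{cls} and for classification under drift \cite{mc14,hky}. For a fixed regression parameter, the choice of labels is the subject of optimal design \cite{cv95} and of active regression \cite{ckns}. We know of no earlier minimax result for regression under both a variation budget and a label budget. The result closest in form to ours is due to Pathak, Wainwright and Xiao \cite{pwx}. They characterize the minimax risk for a fixed parameter and a given random design by a trace functional maximized over Gaussian priors, in the tradition of Pinsker \cite{pinsker}. Convex relaxations also give lower bounds in the scheduling of Kalman filters \cite{lfd}, where the drift has a known Gaussian law.

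\paragraph{Contributions}
Theorem~\ref{thm:main} expresses $R^{\act}(N)$ and $R^{\pas}(N)$, for each $P$, through one convex design problem. It is non-asymptotic and loses no logarithmic or dimensional factor. Theorem~\ref{thm:spectral} gives in closed form the smallest and the largest minimax error compatible with a given spectrum. Table~\ref{tab} shows the resulting exponents for kernels. In particular, for i.i.d.\ inputs the error \eqref{eq:rgs} can be reached with a polynomially small fraction of the labels, and we find the smallest such fraction. Theorem~\ref{thm:worth} gives a sharp limit, valid for all kernels, on the number of labels that can be saved by choosing them.

Our upper bounds use the assumption that the inputs are i.i.d.\ with a known law, which \cite{rgs} does not make. This assumption only strengthens the lower bounds. We keep the signal-to-noise ratio fixed and do not study running time.

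\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & $0<\beta<\frac12$ & $\frac12<\beta<\frac34$ & $\frac34<\beta<1$\\
\midrule
Upper bound of \cite{rgs} ($N=n$) & $\frac{2}{2\beta+3}$ & $\frac{2}{2\beta+3}$ & $\frac{2}{2\beta+3}$\\[4pt]
Passive labels, every input law & $\frac23$ & $\frac1{1+\beta}$ & $\frac1{1+\beta}$\\[4pt]
Chosen labels, most favorable input law & $\frac23$ & $\frac23$ & $\frac1{2\beta}$\\
\bottomrule
\end{tabular}
\caption{Exponent of $C/N$ in the per-round error when $\mu_i\asymp i^{-1/\beta}$. The last two rows are minimax. The last row applies until the error reaches its value at $N=n$.}
\label{tab}
\end{table}

\section{Warm-up: Sharing Labels among Non-Stationary Time Series}

This section gives intuition only, and no proof depends on it. Call $P$ \emph{one-hot} if $x=e_i$ with probability $\mu_i$ and $x=0$ with the remaining probability. The problem then consists of several scalar series that share the two budgets.

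\paragraph{A heuristic allocation}
Suppose that series $i$ moves at speed $v_i$ and receives $s_i$ labels per round. An average over the last $L$ rounds has squared error about $(v_iL)^2+1/(s_iL)$, so the best window gives $(v_i/s_i)^{2/3}$. Under the constraint $\sum_iv_i^2\le(C/n)^2$, H\"older's inequality gives
\[
\max_v\ \sum_i\mu_i\Big(\frac{v_i}{s_i}\Big)^{2/3}=\Big(\frac Cn\sum_i\frac{\mu_i^{3/2}}{s_i}\Big)^{2/3}.
\]
Passive labeling has $s_i=\mu_iN/n$, and the last sum is $(n/N)\sum_i\mu_i^{1/2}$. The best allocation is $s_i\propto\mu_i^{3/4}$, and the sum becomes $(n/N)(\sum_i\mu_i^{3/4})^2$. For $\mu_i\asymp i^{-1/\beta}$ these two series converge when $\beta<1/2$ and when $\beta<3/4$, respectively. At the worst speeds, the window of series $i$ is proportional to $\mu_i^{-1/2}$. Different directions should therefore forget at different rates, whereas a restart erases all of them at once.

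\paragraph{What a proof must add}
In general, one label carries information about many directions, and the covariance of the labeled inputs need not commute with $\Sigma$. A path of bounded variation can also spend its budget in bursts, which no fixed window handles. Finally, a forecaster could try to detect where and when the parameter moves, and concentrate its labels there. The lower bound has to cover such strategies.

\section{Non-Stationary Online Regression with a Label Budget}

For a positive trace-class operator $W$ and a bounded positive operator $J$, let
\[
\rho(W,J)=\tr\big(\Sigma\,W^{1/2}(I+W^{1/2}JW^{1/2})^{-1}W^{1/2}\big).
\]
This is the Bayes risk in $\|\cdot\|_\Sigma^2$ for a fixed parameter with prior $\mathcal N(0,W)$ and Fisher information $J$.

Let $T$ be the largest power of $4$ with $T\le n/C$. It is roughly the time in which a typical path travels a unit distance. Sums and maxima over $L$ run over the scales $L=1,2,4,8,\dots,T$. Define
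\begin{equation}\label{eq:Phi}
\Phi(S)=\sup_{(W_L)\in\cW}\sum_L\rho(W_L,LS),\qquad
\cW=\Big\{(W_L):\ W_L\succeq0,\ \sum_L\Big(\frac TL\Big)^2\tr W_L\le1\Big\}.
\end{equation}
One may think of $W_L$ as the covariance of the motion at time scale $L$. A \emph{design} is a measurable function $q:\cH\to[0,1]$ with $\E q(x)\le N/n$, and its information per round is $S_q=\E[q(x)\,x\otimes x]$. Let $\cQ^{\act}$ be the set of all designs and $\cQ^{\pas}$ the set of constant ones.

\begin{theorem}\label{thm:main}
For every $\cH$, every $P$ and all $C,N\in[1,n]$,
\[
R^{\act}(N)\asymp n\inf_{q\in\cQ^{\act}}\Phi(S_q),\qquad
R^{\pas}(N)\asymp n\inf_{q\in\cQ^{\pas}}\Phi(S_q)=n\,\Phi\Big(\frac Nn\Sigma\Big).
\]
\end{theorem}

The two statements are proved together in Appendices~\ref{app:lower} and~\ref{app:upper}. We let $\cQ$ denote either set of designs, and put $\Phi^*=\inf_{q\in\cQ}\Phi(S_q)$. The next lemma, proved in Appendix~\ref{app:dual}, supplies both the forecaster and the hard prior.

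\begin{lemma}[Duality]\label{lem:dual}
\emph{(i)} For every bounded $S\succeq0$, with the infimum taken over bounded operators $F_L$,
\[
\Phi(S)=\inf_{(F_L)}\Big\{\max_L\Big(\frac LT\Big)^2\|\Sigma^{1/2}(I-F_LS)\|_{\op}^2+\sum_L\frac1L\|\Sigma^{1/2}F_LS^{1/2}\|_{\HS}^2\Big\}.
\]
\emph{(ii)} There is $(W_L)\in\cW$ such that $\sum_L\rho(W_L,LS_q)\ge\Phi^*$ for all $q\in\cQ$.

\noindent\emph{(iii)} We have $\Phi(S/2)\le2\Phi(S)$ and $\Phi^*\ge\frac12\mu_1\max\{C/n,\,1/N\}$.
\end{lemma}

\paragraph{The forecaster}
Choose $q\in\cQ$ with $\Phi(S_q)\le2\Phi^*$, and put $S=S_q/2$ and $\tau^2=5\Phi^*$. By Lemma~\ref{lem:dual} there are operators $F_L$ with
\begin{equation}\label{eq:F}
\|\Sigma^{1/2}(I-F_LS)\|_{\op}\le\frac{\tau T}{L},\qquad
\sum_L\frac1L\|\Sigma^{1/2}F_LS^{1/2}\|_{\HS}^2\le\tau^2 .
\end{equation}
Let $a_L$ be the uniform probability on $\{0,\dots,L-1\}$, and let $k_L=2a_L-a_L*a_L$, where $*$ is convolution on $\Z$. This is Tukey's twicing \cite{tukey} of a moving average. For each level $j=0,\dots,\ell$, where $\ell=\log_4T$, put $T_j=T/4^j$ and
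\[
w^j_L=\begin{cases}k_L-k_{2L},&L<T_j,\\ k_L,&L=T_j,\end{cases}
\qquad K_j(h)=\sum_{L\le T_j}w_L^j(h)\,F_{4^jL}.
\]
Thus $K_0$ applies $F_L$ to the scale-$L$ component of the data, and $K_j$ is a version of this filter that forgets $4^j$ times faster. Finally, set
\[
\tau_j=2^j\tau,\qquad r_j=500(1+2j)\tau_j,\qquad [v]_r=v\,\min\{1,\,r/\|v\|_\Sigma\}.
\]

\begin{algorithm}[ht]
\caption{Multiscale filtering with a fixed design}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\hat\theta_0=0$.
\FOR{$t=1,\dots,n$}
\STATE Observe $x_t$ and predict $\hat y_t=\ip{\hat\theta_{t-1}}{x_t}$.
\STATE Draw $b_t\sim\mathrm{Bernoulli}(q(x_t)/2)$. If $b_1+\dots+b_t>N$, request no more labels and predict $0$ in all later rounds. Otherwise set $z_t=b_ty_tx_t$.
\STATE For $j=0,\dots,\ell$, compute $\tilde\theta_t^j=\sum_{h=0}^{t-1}[K_j(h)z_{t-h}]_{\tau_j}$.
\STATE Set $v^0=\tilde\theta^0_t$ and $v^j=\tilde\theta_t^j+[v^{j-1}-\tilde\theta_t^j]_{r_j}$ for $j=1,\dots,\ell$. Set $\hat\theta_t=v^\ell$.
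\ENDFOR
\end{algorithmic}
\end{algorithm}

The clipping in step 5 is the device of Catoni and Giulini \cite{cg18}. Step 6 is a form of Lepski's method \cite{lms}: a faster filter corrects a slower one only when they disagree by more than its own noise.

\paragraph{Discussion:}
Algorithm~\ref{alg} attains the upper bound of Theorem~\ref{thm:main}, and its queries never depend on past labels. Reacting to detected changes by requesting more labels therefore gains at most a constant factor in minimax error. The upper bound uses only that the noise is independent and centered, with variance at most one.

\paragraph{On the lower bound:}
We cut time into blocks of length $T$ and give each block a periodic Gaussian prior with covariance proportional to $W_L$ at scale $L$. The posterior is Gaussian whatever the querying rule, and its risk is convex in the information collected. Averaging over the data and over cyclic shifts of time then replaces an adaptive rule by a single design. We do this on an event determined by the data, which allows the prior to be restricted to \eqref{eq:class} without a logarithmic loss.

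\medskip
The passive error depends on $P$ only through its spectrum, up to constants. The active error does not, and we now describe its range. For $m>0$, let
\begin{align*}
\lambda_{\pas}(m)&=\sup\Big\{\lambda>0:\ \sum_{i:\mu_i>\lambda}\mu_i^{1/2}\ge m\lambda^{3/2}\Big\},\\
\lambda_{\act}(m)&=\sup\Big\{\lambda>0:\ \Big(\sum_{i:\mu_i>\lambda}\mu_i^{3/4}\Big)^2\ge m\lambda^{3/2}\Big\}.
\end{align*}
Call $P$ \emph{flat} if $\ip{x}{e_i}^2\le2\mu_i$ almost surely for all $i$. Translation-invariant kernels on the torus with uniform inputs are flat. So is $x=\sum_i\pm\sqrt{\mu_i}\,e_i$ with independent uniform signs. Every spectrum is therefore realized both by a flat law and by a one-hot law.

\begin{theorem}\label{thm:spectral}
For every $P$ and all $C,N\in[1,n]$,
\[
\lambda_{\act}(N/C)+\lambda_{\pas}(n/C)\ \lesssim\ \frac{R^{\act}(N)}n\ \le\ \frac{R^{\pas}(N)}n\ \asymp\ \lambda_{\pas}(N/C).
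\]
Up to universal constants, the first inequality is an equality for every one-hot law, and the second is an equality for every flat law.
\end{theorem}

This theorem and its two corollaries below are proved in Appendix~\ref{app:spectral}.

\subsection{Non-stationary Linear Regression}

\begin{corollary}\label{cor:linear}
Let $\cH=\R^d$, $\mu_d>0$ and $N/C\ge\mu_d^{-3/2}\tr\Sigma^{1/2}$. Then
\[
R^{\pas}(N)\asymp n\Big(\frac{C\,\tr\Sigma^{1/2}}{N}\Big)^{2/3},\qquad
R^{\act}(N)\gtrsim n\Big(\frac{C\,(\tr\Sigma^{3/4})^2}{N}+\frac{C\,\tr\Sigma^{1/2}}{n}\Big)^{2/3},
\]
and the one-hot law attains the second bound.
\end{corollary}

\paragraph{Discussion:}
For $\Sigma=I/d$ and $N=n\ge Cd^2$, the corollary gives $d^{1/3}n^{1/3}C^{2/3}$, in agreement with \cite{li26}.\footnote{Theorem~2 of \cite{rgs} states the same factor $d^{1/3}$, for variation measured in $\ell_1$. The last step of its proof balances $md$ against $nC^2/m^2$, which gives $d^{2/3}$. We measure variation in the Hilbert norm, as the kernel section of \cite{rgs} does.} For a one-hot law, the optimal design labels a category of frequency $\mu$ with probability proportional to $\mu^{-1/4}$, capped at one.

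\subsection{Non-stationary Kernel Regression}

In this subsection $\mu_i\asymp i^{-1/\beta}$ with $0<\beta<1$. Constants may depend on $\beta$ and on the constants in this relation.

\begin{corollary}\label{cor:kernel}
For $m\ge2$, the rates in Theorem~\ref{thm:spectral} are
\[
\lambda_{\pas}(m)\asymp\begin{cases}m^{-2/3},&\beta<\frac12,\\ m^{-2/3}\log^{2/3}m,&\beta=\frac12,\\ m^{-1/(1+\beta)},&\beta>\frac12,\end{cases}
\qquad
\lambda_{\act}(m)\asymp\begin{cases}m^{-2/3},&\beta<\frac34,\\ m^{-2/3}\log^{4/3}m,&\beta=\frac34,\\ m^{-1/(2\beta)},&\beta>\frac34.\end{cases}
\]
\end{corollary}

\paragraph{Discussion:}
Let $\beta\notin\{1/2,3/4\}$. The number of passive labels necessary and sufficient for the error $n(C/n)^{2/(2\beta+3)}$ in \eqref{eq:rgs} is of order
\[
C\,(n/C)^{\max\{3,\,2\beta+2\}/(2\beta+3)} .
\]
With chosen labels and one-hot inputs, the numerator of the exponent becomes $\max\{3,4\beta\}$, and no input law allows less.

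One can also ask for the best error achievable with all $n$ labels. If $\beta<1/2$, this takes a constant fraction of the labels under every input law. If $\beta>1/2$, one-hot inputs need only order $C(n/C)^{\max\{3/2,\,2\beta\}/(1+\beta)}$ of them.

\paragraph{On the capacity condition:}
Take any $k$ inputs from the support of a flat law. The effective dimension of their Gram matrix at level $\lambda$ is at most $\sum_i\min\{1,2k\mu_i/\lambda\}\lesssim(k/\lambda)^\beta$. Up to a constant, this is the capacity condition of \cite{rgs} on every window. The lower bound $n\lambda_{\pas}(N/C)$ therefore holds in their setting, for all querying rules.

\section{What a Chosen Label Is Worth}

The last result needs no assumption on the decay of the spectrum.

\begin{theorem}\label{thm:worth}
\emph{(i)} Let $d=\dim\cH\le\infty$ and $C\le N\le n$. For every $P$,
\[
R^{\pas}\big(\min\{n,GN\}\big)\lesssim R^{\act}(N),\qquad\text{where}\quad G=\frac1{\mu_1}\min\big\{(N/C)^{1/6},\,d^{1/3}\big\}.
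\]
\emph{(ii)} Let $P$ be the one-hot law on $\R^{k+1}$ with $\mu_1=\frac12$ and $\mu_2=\dots=\mu_{k+1}=\frac12k^{-4/3}$. If $a\ge1$, $N\ge ak^2C$ and $n\ge k^{1/3}N$, then
\[
R^{\pas}\big(k^{1/3}N/a\big)\gtrsim a^{2/3}\,R^{\act}(N).
\]
\end{theorem}

\begin{proof}
(i) Put $m=N/C$. By Theorem~\ref{thm:spectral}, it suffices to show that $\lambda_{\pas}(Gm)\le\lambda_{\act}(m)$. Since $\lambda_{\pas}\le\mu_1$, we need only exclude values $\lambda$ with $\lambda_{\act}(m)<\lambda<\mu_1$. For such $\lambda$, the sum $U=\sum_{\mu_i>\lambda}\mu_i^{3/4}$ satisfies $U\ge\mu_1^{3/4}$ and $U^2<m\lambda^{3/2}$. Hence
\[
\sum_{\mu_i>\lambda}\mu_i^{1/2}\le U\lambda^{-1/4}\le m^{1/6}U^{2/3}.
\]
By H\"older's inequality the same sum is at most $d^{1/3}U^{2/3}$. Since $U^{2/3}\le U^2/\mu_1$, the sum is at most $GU^2<Gm\lambda^{3/2}$. So $\lambda$ fails the inequality that defines $\lambda_{\pas}(Gm)$.

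(ii) Again put $m=N/C$. Here $(\tr\Sigma^{3/4})^2=\sqrt2$ and $\tr\Sigma^{1/2}=(1+k^{1/3})/\sqrt2$. Both $\lambda_{\act}(m)$ and $\lambda_{\pas}(n/C)$ are therefore at most $(\sqrt2/m)^{2/3}$, and Theorem~\ref{thm:spectral} gives $R^{\act}(N)\lesssim nm^{-2/3}$. On the other hand, every $\lambda<\frac12(a/m)^{2/3}$ lies below all the eigenvalues and satisfies $(k^{1/3}m/a)\lambda^{3/2}\le\tr\Sigma^{1/2}$. Thus $\lambda_{\pas}(k^{1/3}m/a)\ge\frac12(a/m)^{2/3}$, and Theorem~\ref{thm:spectral} gives the claim.
\end{proof}

\paragraph{Discussion:}
In (ii), let $a$ be a large constant and $N=ak^2C$. Both $(N/C)^{1/6}$ and $d^{1/3}$ are then of order $k^{1/3}$, so neither exponent in (i) can be lowered. When $C$ and $\mu_1$ are of order one, part (i) says that about $N^{7/6}$ passive labels do as well as $N$ chosen ones, whatever the kernel and the input law.

\appendix
\begin{center}{\LARGE Appendix}\end{center}

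\section{The Design Problem}\label{app:dual}

Inversion is operator convex and operator decreasing, so $\rho(W,J)$ is convex and nonincreasing in $J$. The definition also gives $\rho(aW,J)=a\rho(W,aJ)$ for $a>0$, and
\begin{equation}\label{eq:scale}
\rho(W,aJ)\ge\rho(W,J)/a,\qquad\rho(W/a,J)\ge\rho(W,J)/a\qquad(a\ge1).
\end{equation}
Let $\Pi=W^{1/2}(I+W^{1/2}JW^{1/2})^{-1}W^{1/2}$. Then $\Pi(I+JW)=W$, and expanding both sides shows that, for every bounded $F$,
\[
(I-FJ)W(I-FJ)^*+FJF^*=\Pi+(F-\Pi)(J+JWJ)(F-\Pi)^*.
\]
Consequently,
\begin{equation}\label{eq:var}
\rho(W,J)=\min_F\Big\{\|\Sigma^{1/2}(I-FJ)W^{1/2}\|_{\HS}^2+\|\Sigma^{1/2}FJ^{1/2}\|_{\HS}^2\Big\}.
\end{equation}
We use the following minimax theorem \cite{fan}. Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be a convex set. If $f:X\times Y\to\R$ is concave and upper semicontinuous in its first argument and convex in its second, then $\max_X\inf_Yf=\inf_Y\max_Xf$.

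\begin{proof}[Proof of Lemma~\ref{lem:dual}]
The trace class is the dual of the space of compact operators, and $\cW$ is convex and weak-$*$ compact.

(i) Apply \eqref{eq:var} with $J=LS$ and $F=F_L/L$. With $M_L=(I-F_LS)^*\Sigma(I-F_LS)$, this gives
\begin{equation}\label{eq:game}
\sum_L\rho(W_L,LS)=\min_{(F_L)}\sum_L\Big\{\tr(W_LM_L)+\frac1L\|\Sigma^{1/2}F_LS^{1/2}\|_{\HS}^2\Big\}.
\end{equation}
Each $M_L$ is compact, so the sum being minimized is affine and weak-$*$ continuous in $(W_L)$. It is convex in $(F_L)$. Exchange the supremum over $\cW$ with the minimum, and use $\sup_{\cW}\sum_L\tr(W_LM_L)=\max_L(L/T)^2\|M_L\|_{\op}$.

(ii) By \eqref{eq:game}, $\sum_L\rho(W_L,LS_q)$ is concave and upper semicontinuous in $(W_L)$. It is convex in $q$, and $\cQ$ is convex. Apply the minimax theorem again.

(iii) The first claim follows from \eqref{eq:scale}. For the second, take $W_T=e_1\otimes e_1$ and all other $W_L=0$. Then
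\begin{equation}\label{eq:rankone}
\Phi(S)\ge\frac{\mu_1}{1+T\ip{e_1}{Se_1}} .
\end{equation}
For $S=S_q$ the denominator is at most $1+TN/n\le2\min\{n/C,N\}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}: Lower Bound}\label{app:lower}

Fix a forecaster and take $(W_L)$ from Lemma~\ref{lem:dual}(ii). Clipping its predictions to $[-1,1]$ does not increase the error, so we assume that they lie in this interval. Write $\hat y_t=\hat g_t(x_t)$, where the function $\hat g_t$ is determined by the past and by the internal randomness. Since $x_t$ is independent of $\hat g_t$ and of the path,
\begin{equation}\label{eq:L2}
\E(\hat y_t-\ip{\theta_t}{x_t})^2=\E\|\hat g_t-\ip{\theta_t}{\cdot}\|_{L^2(P)}^2 .
\end{equation}

\subsection{The prior}

Consider the real orthonormal Fourier basis on the cycle of length $T$, with integer frequencies $0\le\nu\le T/2$. Assign the scale $T$ to $\nu=0$. Assign the scale $L<T$ to the frequencies with $T/(4L)<\nu\le T/(2L)$. The number $d_L$ of basis vectors of scale $L$ satisfies
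\[
T/(4L)\le d_L\le T/L .
\]
A basis vector $\chi$ of frequency $\nu$ and scale $L$ has $\sum_t(\chi(t+1)-\chi(t))^2=4\sin^2(\pi\nu/T)\le\pi^2/L^2$.

Let $\eta=10^{-6}$. Define a random path of length $T$ by $\theta_t=\sum_\chi\chi(t)\xi_\chi$, where the $\xi_\chi$ are independent and $\xi_\chi\sim\mathcal N(0,\eta LW_L)$ when $\chi$ has scale $L$. Basis vectors of the same frequency receive the same covariance, so the covariance $\mathbf V$ of this path on $\cH^T$ commutes with cyclic shifts. By stationarity, the Cauchy--Schwarz inequality and the definition of $\cW$,
\[
\E\|\theta_1\|^2=\frac\eta T\sum_Ld_LL\tr W_L\le\eta,\qquad
\E\,TV(\theta_{1:T})^2\le T\sum_Ld_L\frac{\pi^2}{L^2}\,\eta L\tr W_L\le\pi^2\eta .
\]
By Markov's inequality, the event $\cG=\{\|\theta_1\|+TV(\theta_{1:T})\le1/8\}$ fails with probability at most $8(1+\pi)\sqrt\eta\le1/24$.

Let $M=\lfloor n/T\rfloor$, so that $MT\ge n/2$ and $M\le4C$. Concatenate $M$ independent copies of the path, each conditioned on $\cG$, and put $\theta_t=0$ for $t>MT$. Every $\theta_t$ has norm at most $1/8$. Each block contributes at most $1/4$ to the variation, including its share of the jumps at its two ends. So \eqref{eq:class} always holds. Let $\PP_1$ be the law of the game under this prior, and put
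\[
q_t(x)=\PP_1(b_t=1\mid x_t=x).
\]
Then $\E_1[b_t\,x_t\otimes x_t]=S_{q_t}$ and $\sum_t\E q_t(x)\le N$. For a passive forecaster, each $q_t$ is constant.

\subsection{The error on one block}

Fix a block $B$. Let $\PP_0$ be the law of the game in which this block alone is left unconditioned, so that $\PP_1=\PP_0(\cdot\mid\cG)$. Let $\cF$ be generated by all inputs, all revealed labels, the internal randomness and the path outside $B$. The $b_t$ and $\hat g_t$ are $\cF$-measurable.

Each query is a function of earlier observations, the current input and the internal randomness. The likelihood of $(\theta_t)_{t\in B}$ is therefore proportional to $\prod_{t\in B}\exp(-b_t(y_t-\ip{\theta_t}{x_t})^2/2)$. Under $\PP_0$ and given $\cF$, the vector
\[
g=\big(\hat g_t-\ip{\theta_t}{\cdot}\big)_{t\in B}\in L^2(P)^T
\]
is thus Gaussian, and the trace of its covariance is
\[
H(\mathbf J)=\tr\big(\diag(\Sigma,\dots,\Sigma)\,\mathbf V^{1/2}(I+\mathbf V^{1/2}\mathbf J\mathbf V^{1/2})^{-1}\mathbf V^{1/2}\big),\qquad \mathbf J=\diag(b_t\,x_t\otimes x_t)_{t\in B}.
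\]
Like $\rho(W,\cdot)$, the function $H$ is convex and nonincreasing, and $H(a\mathbf J)\ge H(\mathbf J)/a$ for $a\ge1$.

Let $\cE=\{\PP_0(\cG^c\mid\cF)\le1/12\}$. Markov's inequality gives $\PP_0(\cE)\ge1/2$. A Gaussian vector $g$ with mean $u$ and covariance $\Gamma$ has $\operatorname{Var}\|g\|^2=2\tr\Gamma^2+4\ip u{\Gamma u}$, and hence $\E\|g\|^4\le3(\E\|g\|^2)^2$. On $\cE$, the Cauchy--Schwarz inequality then yields
\[
\E_0\big[\|g\|^2\mathbf 1_{\cG}\mid\cF\big]\ge\big(1-\sqrt{3/12}\big)\,\E_0\big[\|g\|^2\mid\cF\big]\ge\tfrac12H(\mathbf J).
\]
Next, $\mathbf 1_{\cE}\le\frac{12}{11}\PP_0(\cG\mid\cF)$, and $\mathbf J\succeq0$ is $\cF$-measurable. Therefore
\[
\E_0[\mathbf J\mid\cE]\preceq\tfrac{24}{11}\E_0[\mathbf J\mathbf 1_{\cG}]\preceq3\,\E_1\mathbf J .
\]
By \eqref{eq:L2}, the expected error on $B$ is $\E_1\|g\|^2$. The last two displays and Jensen's inequality give
\begin{equation}\label{eq:block}
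\E_1\|g\|^2\ge\E_0\big[\|g\|^2\mathbf 1_{\cG}\big]\ge\tfrac14\,\E_0[H(\mathbf J)\mid\cE]\ge\tfrac14H(3\,\E_1\mathbf J)\ge\tfrac1{12}H\big(\diag(S_{q_t})_{t\in B}\big).
\end{equation}

\subsection{Reduction to one design}

Since $\mathbf V$ commutes with cyclic shifts, $H$ is unchanged when the diagonal entries of its argument are shifted cyclically. Let $q_B$ be the average of the $q_t$ over $B$. Average over the $T$ shifts, use convexity, and pass to the Fourier basis:
\[
H\big(\diag(S_{q_t})_{t\in B}\big)\ge H\big(\diag(S_{q_B},\dots,S_{q_B})\big)=\sum_Ld_L\,\rho(\eta LW_L,S_{q_B})\ge\frac{\eta T}4\sum_L\rho(W_L,LS_{q_B}).
\]
The last step uses $\rho(LW,S)=L\rho(W,LS)$, \eqref{eq:scale} and $d_LL\ge T/4$.

Let $\bar q$ be the average of the $q_B$ over the $M$ blocks. Then $\E\bar q(x)\le N/(MT)\le2N/n$, so $\bar q/2\in\cQ$. Summing \eqref{eq:block} over the blocks, and using convexity, \eqref{eq:scale} and Lemma~\ref{lem:dual}(ii), we find that the error averaged over the prior is at least
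\[
\frac{\eta MT}{48}\sum_L\rho(W_L,LS_{\bar q})\ge\frac{\eta n}{192}\sum_L\rho(W_L,LS_{\bar q/2})\ge\frac{\eta}{192}\,n\Phi^*.
\]
This proves the lower bound.\qed

\section{Proof of Theorem~\ref{thm:main}: Upper Bound}\label{app:upper}

\subsection{A weak-type inequality}

Let $\delta_h$ be the unit mass at $h$, and let $\nabla=\delta_0-\delta_1$. Put $\gamma_L(h)=(1-(h+1)/L)_+$ for $h\ge0$ and $\gamma_L(h)=0$ for $h<0$. Then $\delta_0-a_L=\nabla*\gamma_L$ and $\|\gamma_L\|_1\le L/2$. Define $\psi_L=L^{-1}\,\nabla*\gamma_L*\gamma_L$. It is supported in $[0,2L]$, and
\begin{equation}\label{eq:psi}
\delta_0-k_L=(\delta_0-a_L)*(\delta_0-a_L)=L\,\psi_L*\nabla,\qquad\text{so}\quad\|\nabla*\psi_L\|_1\le4/L .
\end{equation}
The next lemma is an instance of vector-valued Calder\'on--Zygmund theory \cite{bcp}. We include the standard proof.

\begin{lemma}\label{lem:weak}
Let $A_L$ be operators on $\cH$ of norm at most $1$, and let $\mathcal Af=\sum_LA_L(\psi_L*f)$. For every finitely supported $f:\Z\to\cH$ and every $u>0$,
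\[
\#\{t:\|(\mathcal Af)_t\|>u\}\le147\,\|f\|_1/u,\qquad\text{where }\|f\|_1=\textstyle\sum_t\|f_t\| .
\]
\end{lemma}

\begin{proof}
At frequency $\omega$, put $\zeta=|1-e^{i\omega}|$. Then $|\hat\gamma_L(\omega)|\le\min\{L/2,2/\zeta\}$, so $|\hat\psi_L(\omega)|\le\min\{L\zeta/4,\,4/(L\zeta)\}$. The sum of these bounds over dyadic $L$ is at most $4$. By Plancherel's theorem, $\|\mathcal Af\|_2\le4\|f\|_2$.

Take the maximal dyadic intervals $I\subset\Z$ on which the mean of $\|f_t\|$ exceeds $u$. They are disjoint, $\sum_I|I|\le\|f\|_1/u$, and by maximality each of these means is at most $2u$. Let $\bar f$ equal the mean of $f$ on each $I$, and equal $f$ elsewhere. Then $\|\bar f\|_\infty\le2u$ and $\|\bar f\|_1\le\|f\|_1$. By Chebyshev's inequality, $\|(\mathcal A\bar f)_t\|>u/2$ for at most $128\|f\|_1/u$ values of $t$.

Each $f_I=(f-\bar f)\mathbf 1_I$ sums to zero, and $\sum_I\|f_I\|_1\le2\|f\|_1$. For $L\le|I|$, the sequence $\psi_L*f_I$ is supported in $I^*=I+[0,2|I|]$, which has $3|I|$ points. For $L\ge2|I|$, the zero sum and \eqref{eq:psi} give $\|\psi_L*f_I\|_1\le4|I|\,\|f_I\|_1/L$. Outside $\bigcup_II^*$, the $\ell_1$ norm of $\mathcal A(f-\bar f)$ is therefore at most $8\|f\|_1$. Hence $\|(\mathcal A(f-\bar f))_t\|>u/2$ for at most $(3+16)\|f\|_1/u$ values of $t$.
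\end{proof}

\subsection{The error of one filter}

Until Section~\ref{app:combine} we ignore the stopping rule in step 4. The $z_t$ are then independent, with
\[
\E z_t=S\theta_t,\qquad\E[z_t\otimes z_t]\preceq2S .
\]
Put $z_t=\theta_t=0$ for $t\le0$ and $\theta_t=\theta_n$ for $t>n$. The increments $\Delta=\nabla*\theta$ satisfy $\|\Delta\|_1\le1+C\le2C$. Write $\varepsilon_t^j=\|\tilde\theta_t^j-\theta_t\|_\Sigma$.

\begin{lemma}\label{lem:filter}
There are deterministic sets $\cB_0,\dots,\cB_\ell\subset\{1,\dots,n\}$, with $|\cB_j|\lesssim8^{-j}n$ and $\cB_\ell=\emptyset$, such that for $t\notin\cB_j$ and $u\ge0$,
\[
\PP\big(\varepsilon_t^j>500(1+u)\tau_j\big)\le2e^{-u}.
\]
\end{lemma}

\begin{proof}
\emph{Bias before clipping.} Let $D_L=\Sigma^{1/2}(I-F_LS)$. Since $\sum_{L\le T_j}w_L^j=k_1=\delta_0$, identity \eqref{eq:psi} gives
\begin{align*}
\Sigma^{1/2}\Big(\theta_t-\sum_hK_j(h)\,\E z_{t-h}\Big)&=\sum_{L\le T_j}D_{4^jL}(w_L^j*\theta)_t\\
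&=D_T(k_{T_j}*\theta)_t+\sum_{L<T_j}D_{4^jL}\big((2L\psi_{2L}-L\psi_L)*\Delta\big)_t .
\end{align*}
The first term has norm at most $3\tau$, by \eqref{eq:F} and $\|k_L\|_1\le3$. The remaining sum has the form $\sum_LA_L(\psi_L*\Delta)_t$, and \eqref{eq:F} gives $\|A_L\|_{\op}\le3\tau T4^{-j}$. Let $\cB_j$ be the set of rounds at which this sum has norm greater than $\tau_j$. By Lemma~\ref{lem:weak},
\[
|\cB_j|\le147\cdot\frac{3\tau T4^{-j}\cdot2C}{2^j\tau}\le882\cdot8^{-j}n .
\]
For $j=\ell$ the sum is empty, so $\cB_\ell=\emptyset$. Outside $\cB_j$ the bias is at most $4\tau_j$.

\emph{Second moments.} We have $|w_L^j|\le3/L$, and $w_L^j$ is supported in $[0,4L)$. Put $c_L=L^{-1/2}\|\Sigma^{1/2}F_{4^jL}S^{1/2}\|_{\HS}$ for $L\le T_j$. Then $\sum_Lc_L^2\le\tau_j^2$ by \eqref{eq:F}. Using $\sum_{i\in\Z}2^{-|i|/2}\le6$ in the last step,
\[
\sum_h\E\|K_j(h)z_{t-h}\|_\Sigma^2\le2\sum_h\Big(\sum_L|w_L^j(h)|\sqrt L\,c_L\Big)^2
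\le72\sum_{L,L'}\sqrt{\frac{\min\{L,L'\}}{\max\{L,L'\}}}\;c_Lc_{L'}\le432\,\tau_j^2 .
\]

\emph{Clipping.} Since $\|v-[v]_r\|_\Sigma\le\|v\|_\Sigma^2/r$, clipping moves the mean by at most $432\tau_j$ in $\|\cdot\|_\Sigma$. We now use Bernstein's inequality in Hilbert space, which follows from \cite[Theorem~3.4]{pinelis}. If independent centered vectors have norm at most $a$, and their second moments sum to at most $v$, then the norm of their sum exceeds $\sqrt{2vu}+2au/3$ with probability at most $2e^{-u}$. Apply this to the clipped summands, centered and multiplied by $\Sigma^{1/2}$, with $a=2\tau_j$ and $v=432\tau_j^2$. The lemma follows because $4+432+\sqrt{864u}+4u/3\le500(1+u)$.
\end{proof}

\subsection{Combining the filters}\label{app:combine}

Let $X_t^j=(\varepsilon_t^j-r_j)_+$. For $t\notin\cB_j$, integrating the tail bound of Lemma~\ref{lem:filter} gives
\begin{equation}\label{eq:excess}
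\big(\E(X_t^j)^2\big)^{1/2}\le1000\,\tau_je^{-j}=1000\,\tau\,(2/e)^j .
\end{equation}
After multiplication by $\Sigma^{1/2}$, step 6 projects $v^{j-1}$ onto the ball of radius $r_j$ around $\tilde\theta_t^j$. This projection is nonexpansive, and it moves $\theta_t$ by exactly $X_t^j$. Hence
\[
\|v^j-\theta_t\|_\Sigma\le\|v^{j-1}-\theta_t\|_\Sigma+X_t^j\quad(j\ge1),\qquad
\|v^j-\theta_t\|_\Sigma\le2r_j+X_t^j\quad(j\ge0).
\]
Let $i(t)\le\ell$ be the least index such that $t\notin\cB_j$ for all $j\ge i(t)$. Use the second inequality at level $i(t)$ and the first at all later levels. This gives $\|\hat\theta_t-\theta_t\|_\Sigma\le2r_{i(t)}+\sum_{j\ge i(t)}X_t^j$. By \eqref{eq:excess} and Minkowski's inequality, $\E\|\hat\theta_t-\theta_t\|_\Sigma^2\lesssim r_{i(t)}^2$. If $i(t)=i\ge1$, then $t\in\cB_{i-1}$. Therefore
\begin{equation}\label{eq:sum}
\sum_{t=1}^n\E\|\hat\theta_t-\theta_t\|_\Sigma^2\lesssim n\tau^2\sum_{i\ge0}8^{-i}\,4^i(1+2i)^2\lesssim n\Phi^*.
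\end{equation}
Since $x_t$ is independent of $\hat\theta_{t-1}$, the error in round $t$ is
\[
\E\|\hat\theta_{t-1}-\theta_t\|_\Sigma^2\le2\,\E\|\hat\theta_{t-1}-\theta_{t-1}\|_\Sigma^2+2\mu_1\|\Delta_t\|^2 .
\]
As $\|\Delta_t\|\le2$, the last terms sum to at most $8\mu_1C$.

It remains to restore the stopping rule. Without it, the number of queries has mean and variance at most $N/2$. By Chebyshev's inequality the rule is triggered with probability at most $2/N$. Whether it was triggered before round $t$ is independent of $x_t$, and predicting $0$ costs at most $\mu_1$ per round. The rule thus adds at most $2n\mu_1/N$ to the error. By Lemma~\ref{lem:dual}(iii), both $\mu_1C$ and $n\mu_1/N$ are at most $2n\Phi^*$. Finally, Algorithm~\ref{alg} is passive when $q$ is constant. This proves the upper bound.\qed

\begin{remark}
Suppose the algorithm is tuned for $C$, but the path has variation $aC$ with $a\ge1$. The same proof applies with $\min\{1,a8^{-i}\}$ in place of $8^{-i}$ in \eqref{eq:sum}. It bounds the error by a constant times $a^{2/3}\log^2(2a)\,n\Phi^*+\mu_1aC$. Where the minimax error is proportional to $C^{2/3}$, one can therefore tune for variation $1$ and lose only a factor $\log^2(2C)$.
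\end{remark}

\section{Linear and Kernel Regression}\label{app:spectral}

\begin{lemma}\label{lem:diag}
Let $0\preceq S\preceq\Sigma$ and $\lambda>0$. Put $s_i=\ip{e_i}{Se_i}$ and $V=\sum_{\mu_i>\lambda}\mu_i^{3/2}/s_i\in[0,\infty]$.

\noindent\emph{(i)} If $V\ge T\lambda^{3/2}$, then $\Phi(S)\ge\lambda/9$.

\noindent\emph{(ii)} If $V\le T\lambda^{3/2}$ and $S$ is diagonal in $(e_i)$, then $\Phi(S)\le3\lambda$.
\end{lemma}

\begin{proof}
(i) If $\lambda\le\mu_1/T^2$, then \eqref{eq:rankone} gives $\Phi(S)\ge\mu_1/(2T)\ge\lambda/2$. Otherwise, for each $i$ with $\mu_i>\lambda$ we have $1<T\sqrt{\lambda/\mu_i}<T$. So there is a scale $L_i$ with
\[
T\sqrt{\lambda/\mu_i}\le L_i\le2T\sqrt{\lambda/\mu_i}.
\]
Since $V\ge T\lambda^{3/2}$, we can choose weights $c_i\ge0$ on these indices with $\sum_ic_i=1$ and $c_is_iT\lambda^{3/2}\le\mu_i^{3/2}$. Put $u_i=c_i(L_i/T)^2$ and $W_L=\sum_{i:L_i=L}u_i\,e_i\otimes e_i$. Then $(W_L)\in\cW$, $\mu_iu_i\ge c_i\lambda$ and $u_iL_is_i\le8$. For a positive invertible operator $A$ and a unit vector $e$, we have $\ip e{A^{-1}e}\ge1/\ip e{Ae}$. Hence
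\[
\Phi(S)\ge\sum_L\rho(W_L,LS)\ge\sum_i\frac{\mu_iu_i}{1+u_iL_is_i}\ge\frac\lambda9 .
\]
(ii) In Lemma~\ref{lem:dual}(i), let $F_L$ be diagonal, with $i$-th entry $1/s_i$ if $\mu_i(L/T)^2>\lambda$ and $0$ otherwise. The first term is at most $\lambda$. The second is
\[
\sum_{\mu_i>\lambda}\frac{\mu_i}{s_i}\sum_{L>T\sqrt{\lambda/\mu_i}}\frac1L\le\frac{2V}{T\sqrt\lambda}\le2\lambda.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
In the definitions of $\lambda_{\pas}$ and $\lambda_{\act}$, the left side of the inequality is nonincreasing in $\lambda$. Both functions therefore satisfy $\lambda_\bullet(m)\le\lambda_\bullet(m/a)\le a^{2/3}\lambda_\bullet(m)$ for $a\ge1$, and we may change their arguments by constant factors. Put $p=N/n$, so that $T\asymp n/C$ and $pT\asymp N/C$. By Theorem~\ref{thm:main}, it suffices to estimate $\Phi$, which we do with Lemma~\ref{lem:diag}.

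\emph{Passive labels.} For $S=p\Sigma$ we have $V=p^{-1}\sum_{\mu_i>\lambda}\mu_i^{1/2}$. So $\lambda_{\pas}(pT)/9\le\Phi(p\Sigma)\le3\lambda_{\pas}(pT)$.

\emph{Lower bound for every law.} Every design has $s_i\le\mu_i$, so $V\ge\sum_{\mu_i>\lambda}\mu_i^{1/2}$ and $\Phi(S_q)\ge\lambda_{\pas}(T)/9$. It also has $\sum_is_i\le p$. By the Cauchy--Schwarz inequality $V\ge p^{-1}(\sum_{\mu_i>\lambda}\mu_i^{3/4})^2$, and so $\Phi(S_q)\ge\lambda_{\act}(pT)/9$.

\emph{Flat laws.} Every design has $s_i=\E[q(x)\ip x{e_i}^2]\le2p\mu_i$. So $\Phi(S_q)\ge\lambda_{\pas}(2pT)/9$.

\emph{One-hot laws.} Take any $\lambda>\max\{\lambda_{\act}(pT/2),\lambda_{\pas}(T/2)\}$, and put $U=\sum_{\mu_i>\lambda}\mu_i^{3/4}$. Let $q(e_i)=\min\{1,p\mu_i^{-1/4}/U\}$ when $\mu_i>\lambda$, and let $q=0$ elsewhere. Then $\E q(x)\le p$ and $S_q$ is diagonal, with $s_i=\min\{\mu_i,\,p\mu_i^{3/4}/U\}$ when $\mu_i>\lambda$. It follows that
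\[
V\le\sum_{\mu_i>\lambda}\mu_i^{1/2}+\frac{U^2}p\le T\lambda^{3/2},
\]
and so $\Phi(S_q)\le3\lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
We have $(\tr\Sigma^{3/4})^2\le\tr\Sigma\cdot\tr\Sigma^{1/2}\le\tr\Sigma^{1/2}$. For $m\ge N/C$, both $(\tr\Sigma^{1/2}/m)^{2/3}$ and $((\tr\Sigma^{3/4})^2/m)^{2/3}$ are therefore at most $\mu_d$. Below $\mu_d$ the sums in the definitions run over all eigenvalues, so these two numbers equal $\lambda_{\pas}(m)$ and $\lambda_{\act}(m)$. Now apply Theorem~\ref{thm:spectral}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kernel}]
For $\lambda\le\mu_1/2$, the number of eigenvalues above $\lambda$ is of order $\lambda^{-\beta}$. The sum $\sum_{\mu_i>\lambda}\mu_i^a$ is then of order $1$ if $\beta<a$, of order $\log(1/\lambda)$ if $\beta=a$, and of order $\lambda^{a-\beta}$ if $\beta>a$. Substitute these estimates, with $a=1/2$ and $a=3/4$, into the definitions of $\lambda_{\pas}$ and $\lambda_{\act}$, and solve for $\lambda$.
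\end{proof}

\end{document}
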